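# Noise Recycling Without a Lead Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise Recycling decodes orthogonal channels with correlated noise one after another. It works with arbitrary codes, but its guarantee needs a lead channel that can be decoded unaided. We ask what can be guaranteed for arbitrary codes when no such channel exists. For independent messages and nonsingular jointly Gaussian noise, we study the effective noise variance $s^*$. This is the infimum of the variances $s$ such that *any* codes that are separately reliable at noise variance $s$ are also reliable under joint maximum likelihood decoding.

We show that $1/s^*$ is superadditive in the inverse noise covariance, which allows decoding orders to be mixed. For every covariance, we determine when the guarantee of the best recycling order equals $s^*$. With equal noise variances, this happens only if some channel is uncorrelated with all the others. If the inverse covariance has nonpositive off-diagonal entries and nonnegative row sums, a minimum cut determines $s^*$ to within a factor of two.

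We find $s^*$ exactly for two channels with correlation $|\rho|\ge1/\sqrt2$, and for sufficiently strongly correlated Gauss-Markov and equicorrelated noise on any number of channels. For noise that is stationary and ergodic across channels, $s^*$ tends to the one-step prediction error variance as the number of channels grows. We do not give an efficient decoder.

## I. Introduction

Neighbouring orthogonal channels often carry separately designed codes and experience correlated noise. Cohen, Solomon, Duffy and Médard [1] exploit this through Noise Recycling. The receiver decodes a lead channel, recovers its noise, and uses it to cancel part of the noise on the next channel. All that needs to be known about each code is how much noise it tolerates.

The lead channel, however, is first decoded without help. Suppose every channel has noise variance $\sigma^2$ and every code is known only to tolerate some $s<\sigma^2$. Then no decoding order comes with a guarantee. The dynamic and re-recycling variants of [1] also begin with an unaided decoding. We ask whether the messages can be recovered anyway, whatever the codes are.

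Often they can. Consider two channels with variance $\sigma^2$, correlation $2/3$ and inverse noise covariance $K$. Then

$$
\tfrac56\sigma^2\,x^TKx=\tfrac12\big[x_1^2+(x_2-x_1)^2\big]+\tfrac12\big[x_2^2+(x_1-x_2)^2\big].
$$

The first bracket describes a system in which channel 1 can lead, and the second a system in which channel 2 can lead. The conditional entropy of the messages is convex in the inverse covariance. If it is small in both systems, it is therefore small in their average. We will deduce that any two codes that tolerate slightly more than $5\sigma^2/6$ are jointly decodable, and that $5/6$ cannot be reduced.

This question differs from that of finding a rate region, because the codes are given rather than chosen. Random Gaussian codebooks are covered by multiple access theory [2], and they underlie the achievability results of Baccelli, El Gamal and Tse on point-to-point codes [3]. That work also points out that good point-to-point codes need not be good multiple access codes. Integer-forcing can avoid a weak first stream, but uses a shared lattice structure [4]. The geometric mean decomposition does so by joint precoding [5].

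The best earlier guarantee that we know for arbitrary codes is that of ordered decision feedback [6], which here is Noise Recycling with all earlier noise estimates. Its mutual information counterpart is the bound of Shamai, Ozarow and Wyner [7].

Our tools are known. Concavity of mutual information in the matrix SNR was developed in [8]–[10]. Comparing channels through all of their input distributions goes back to Körner and Marton [11]. To pass from entropy to block error rate (BLER), we use the smoothing method of Liu, van Handel and Verdú [12]. Our contribution is the mixing of decoding orders and the evaluation of the threshold that it leads to.

Section II defines the effective noise variance. In Section III we bound it from both sides and determine exactly when Noise Recycling attains it. In Section IV we evaluate it for specific correlation models. Where [1] selects one spanning tree of the channels, we pack many, and obtain a converse from a minimum cut.

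## II. System Model

Logarithms are natural, $N$ denotes an independent standard Gaussian vector, and $\succeq$ is the positive semidefinite order.

There are $m$ independent messages $U_i$, each uniform on a finite set. A code is any map from a message set to $\mathbb R^n$, so it includes the modulation. The channel outputs are

$$
Y_i=x_i(U_i)+Z_i,\qquad i=1,\dots,m.
$$

The vectors $(Z_1(l),\dots,Z_m(l))$, $l=1,\dots,n$, are independent $\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular and known to the receiver. We write $\sigma_i^2=\Sigma_{ii}$ and $K=\Sigma^{-1}$.

Let $B_i(s)$ be the average BLER of code $i$ under maximum likelihood (ML) decoding, when it is used alone in white Gaussian noise of variance $s$. Let $B(K)$ be the probability that the joint ML decoder gets at least one message wrong.

Call $s>0$ *sufficient* if every sequence of $m$-tuples of codes with $\max_iB_i(s)\to0$ has $B(K)\to0$. Any number above a sufficient one is sufficient. The *effective noise variance* is

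$$
s^*(K)=\inf\{s: s\text{ is sufficient}\}.
$$

Codes with unequal tolerances are covered by rescaling the channels. Changing the sign of a channel leaves $s^*$ unchanged. Scaling the codewords and adding noise show, respectively, that

$$
s^*(cK)=s^*(K)/c,\qquad K'\succeq K\ \Rightarrow\ s^*(K')\le s^*(K). \tag{1}
$$

To describe Noise Recycling, fix a decoding order and write

$$
Z_k=\xi_k+\sum_{j\text{ before }k}G_{kj}\,\xi_j ,
$$

where the innovations $\xi_j$ are independent, with variances $d_j$. Set $G_{jj}=1$ and all remaining entries of $G$ to zero. If $j$ leads, then $G_{kj}=\rho_{j,k}\sigma_k/\sigma_j$ is the normalized correlation factor of [1]. With $A=G^{-1}$ and $D=\mathrm{diag}(d_j)$,

$$
K=A^TD^{-1}A. \tag{2}
$$

Once the earlier channels are decoded correctly, recycling leaves only $\xi_j$ on channel $j$. Hence

$$
s^*(K)\le\max_jd_j. \tag{3}
$$

Let $s_{\rm NR}$ be the minimum of the right side over all orders. Recycling from a single parent, as in [1], leaves at least as much noise. Because some channel must lead, $s_{\rm NR}\ge\min_i\sigma_i^2$.

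A *recycling matrix* is any real matrix with unit diagonal that is lower triangular in some ordering of the channels. It need not be related to $\Sigma$. By (2) and (3), every recycling matrix $A$ satisfies $s^*(A^TA)\le1$.

## III. Effective Noise Variance with Joint Decoding

### A. Mixing Decoding Orders

We first restate the definition of $s^*$ in terms of entropy.

**Lemma III.1.** *We have $s\ge s^*(K)$ if and only if, for every $n$ and all independent, finitely valued $X_1,\dots,X_m\in\mathbb R^n$,*

$$
H(X\mid X+Z)\le\sum_{i=1}^mH(X_i\mid X_i+\sqrt s\,N). \tag{4}
$$

*If $s>s^*$ and $\delta=1-s^*/s$, then all codes of all lengths satisfy*

$$
1-B(K)\ge\prod_i\big(1-B_i(s)\big)^{1/\delta}\ge1-\frac1\delta\sum_iB_i(s). \tag{5}
$$

*If $s<s^*$, there are code sequences with fixed asymptotic rates and bounded power for which $\max_iB_i(s)\to0$ and $B(K)\to1$.*

*Proof.* See Appendices A and B. ∎

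**Theorem III.2.** *For positive definite $K$ and $K'$,*

$$
\frac1{s^*(K+K')}\ge\frac1{s^*(K)}+\frac1{s^*(K')}.
$$

*Consequently, for recycling matrices $A_1,\dots,A_r$ and weights $p_t\ge0$,*

$$
K\succeq\sum_tp_tA_t^TA_t\quad\Longrightarrow\quad\frac1{s^*(K)}\ge\sum_tp_t. \tag{6}
$$

*Proof.* For any finitely valued random vector $X$, the map $S\mapsto I(X;S^{1/2}X+N)$ is concave on positive semidefinite matrices [10]. Stack $X_1,\dots,X_m$ and take $S=K\otimes I_n$. It follows that the left side of (4) is convex in $K$.

Let $\gamma=1/s^*(K)$ and $\gamma'=1/s^*(K')$. By (1) and Lemma III.1, both $K/\gamma$ and $K'/\gamma'$ satisfy (4) with $s=1$. So does their convex combination $(K+K')/(\gamma+\gamma')$. The lemma and (1) now give the first claim. Applying it repeatedly, with $s^*(A_t^TA_t)\le1$ and (1), gives (6). ∎

No time sharing takes place in (6). The transmitters and their codes are unchanged.

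### B. Lower Bounds

Call a nonzero $v\in\mathbb R^m$ *admissible* if each entry is zero or has magnitude at least one. Let $K_T$ denote the principal submatrix of $K$ indexed by $T$.

**Theorem III.3.** *For every admissible $v$ and every nonempty set $T$ of channels,*

$$
s^*(K)\ge\frac1{v^TKv},\qquad s^*(K)\ge(\det K_T)^{-1/|T|}. \tag{7}
$$

*Proof.* See Appendix B. ∎

The second bound comes from random Gaussian codebooks of high power. The first comes from high-rate BPSK codes, whose symbol errors can line up across channels in the direction $v$.

### C. When Noise Recycling Is Optimal

The bounds (6) and (7) together decide whether (3) can be improved.

**Theorem III.4.** *Fix any decoding order and let $d=\max_jd_j$. Then $s^*(K)=d$ if and only if some channel $j$ with $d_j=d$ satisfies*

$$
G_{kj}=0\ \text{ or }\ |G_{kj}|\ge1\qquad\text{for every }k. \tag{8}
$$

*Otherwise $s^*(K)<d$.*

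Applied to a best order, the theorem decides whether $s^*=s_{\rm NR}$.

*Proof.* By (1) we may take $d=1$. Number the channels in decoding order.

If (8) holds, then $v=Ge_j$ is admissible, and (2) gives $v^TKv=1/d_j=1$. So $s^*=1$ by (3) and (7).

Conversely, suppose $s^*=1$. Let $\mathcal H$ be the convex set of symmetric matrices that dominate some convex combination of matrices $A'^TA'$, with $A'$ a recycling matrix. By (2), $K\succeq A^TA$, so $K\in\mathcal H$. If $K$ were an interior point, then $(1-\theta)K\in\mathcal H$ for some small $\theta>0$, and (6) would give $s^*\le1-\theta$.

Thus $\mathcal H$ has a supporting hyperplane at $K$. That is, some nonzero symmetric $\Gamma$ satisfies $\mathrm{tr}(\Gamma K)\le\mathrm{tr}(\Gamma M)$ for all $M\in\mathcal H$. Since $\mathcal H$ is closed under adding positive semidefinite matrices, $\Gamma\succeq0$.

Let $W\sim\mathcal N(0,\Gamma)$, $\eta=AW$ and $q_i=\mathbb E\eta_i^2$. Then

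$$
\sum_iq_i/d_i\le\mathbb E\|A'W\|^2\quad\text{for every recycling matrix }A'. \tag{9}
$$

Taking $A'=A$ shows that $q_i=0$ whenever $d_i<1$. As $\Gamma\ne0$, there is a last index $j$ with $q_j>0$, and it has $d_j=1$. We show that it satisfies (8).

We have $W=G\eta$, and $\eta_1,\dots,\eta_{j-1}$ are linear in $W_1,\dots,W_{j-1}$. So for each $l\ge j$, almost surely,

$$
W_l=G_{lj}\eta_j+L_l(W),
$$

where $L_l$ is a linear form in the first $j-1$ coordinates.

Suppose $0<|G_{kj}|<1$, so that $k>j$. Define $A'$ by keeping the first $j-1$ rows of $A$ and setting

$$
\begin{aligned}
(A'x)_k&=x_k-L_k(x),\\
(A'x)_l&=x_l-L_l(x)-\frac{G_{lj}}{G_{kj}}\big(x_k-L_k(x)\big),\qquad l\ge j,\ l\ne k.
\end{aligned}
$$

This is a recycling matrix for any order that begins $1,\dots,j-1,k$. The entries of $A'W$ are $\eta_1,\dots,\eta_{j-1}$, $G_{kj}\eta_j$, and zeros. Therefore

$$
\mathbb E\|A'W\|^2=\sum_{i<j}q_i+G_{kj}^2q_j<\sum_iq_i\le\sum_iq_i/d_i,
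$$

which contradicts (9). ∎

**Corollary III.4.1.** *If all noise variances equal $\sigma^2$, then $s_{\rm NR}=\sigma^2$, and $s^*=\sigma^2$ if and only if some channel is uncorrelated with all the others.*

*Proof.* Every order has $d=\sigma^2$. We have $d_j=\sigma^2$ exactly when $Z_j$ is uncorrelated with the earlier noises. In that case $G_{kj}=\rho_{j,k}\in(-1,1)$ for each later $k$, so (8) says that these correlations vanish too. ∎

## IV. Gains for Specific Correlation Models

### A. Spanning Trees and Minimum Cut

Suppose $K$ has nonpositive off-diagonal entries and nonnegative row sums. As in [1], form a graph with one node per channel and an additional zero node. Here the graph is undirected, with weights $c_{ij}=-K_{ij}$ and $c_{0i}=\sum_jK_{ij}$. Setting $x_0=0$,

$$
x^TKx=\sum_{0\le i<j\le m}c_{ij}(x_i-x_j)^2. \tag{10}
$$

Let $\kappa$ be the minimum weight of a cut. A *packing* assigns nonnegative weights to spanning trees so that the trees using an edge $\{i,j\}$ have total weight at most $c_{ij}$. Let $\tau$ be the largest total weight of a packing.

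**Theorem IV.1.** *If $K$ has nonpositive off-diagonal entries and nonnegative row sums, then*

$$
\frac{m+1}{2m}\,\kappa\le\tau\le\frac1{s^*(K)}\le\kappa .
$$

*If, in addition, the nodes $1,\dots,m$ are spanned by a tree whose edges all have weight at least $\Lambda=\mathbf 1^TK\mathbf 1$, then $s^*(K)=1/\Lambda$.*

*Proof.* Root a spanning tree at the zero node, and let $\pi(j)$ be the parent of $j$. The forms $x_j-x_{\pi(j)}$ are the rows of a recycling matrix $A$, and $\|Ax\|^2$ is the sum of $(x_i-x_j)^2$ over the tree's edges. So (6) and (10) give $1/s^*\ge\tau$.

Let $v$ be the indicator of the side of a minimum cut that omits the zero node. Then $v^TKv=\kappa$, and (7) gives $1/s^*\le\kappa$.

The Tutte–Nash-Williams theorem, in its fractional form [13, Ch. 51], states that $\tau=\min_{\mathcal P}c(\mathcal P)/(|\mathcal P|-1)$. The minimum is over partitions of the nodes into at least two parts, and $c(\mathcal P)$ is the weight of the edges between parts. Each part has boundary weight at least $\kappa$, so $c(\mathcal P)\ge|\mathcal P|\kappa/2$. Since $|\mathcal P|\le m+1$, the first inequality follows.

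For the last claim, add the edge $\{0,i\}$ to the given tree, and give the resulting spanning tree weight $c_{0i}$. As $\sum_ic_{0i}=\Lambda$, these $m$ trees form a packing of weight $\Lambda$. The cut around the zero node also has weight $\Lambda$. ∎

The factor of two cannot be improved. For the unit-weight cycle through all $m+1$ nodes, $\kappa=2$ and $\det K=m+1$. By (7), $1/s^*\le(m+1)^{1/m}$, which tends to $\kappa/2$.

**Corollary IV.1.1.** *Let $\Sigma_{ij}=\sigma^2\rho^{|i-j|}$ with $m\ge2$ and $0<\rho<1$, and let $g=2+(m-2)(1-\rho)$. If $\rho\ge(1-\rho)g$, then*

$$
s^*=\sigma^2(1+\rho)/g .
$$

*Proof.* In units of $1/(\sigma^2(1-\rho^2))$, adjacent channels are joined by edges of weight $\rho$. The edges to the zero node have weight $1-\rho$ at the two ends and $(1-\rho)^2$ elsewhere. In these units $\Lambda=(1-\rho)g$, so the last claim of Theorem IV.1 applies. ∎

The table gives the values for Gauss-Markov noise with $\rho=0.8$, a correlation simulated in [1]. The last column uses Theorem IV.4 below.

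| $m$ | 2 | 3 | 5 | 8 | 12 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $s^*/\sigma^2$ | 0.9 | 0.818 | 0.692 | 0.5625 | 0.45 | 0.36 |
| $s_{\rm NR}/s^*$ (dB) | 0.46 | 0.87 | 1.60 | 2.50 | 3.47 | 4.44 |

For example, take any eight codes, of any common length, that have BLER at most $\epsilon$ at noise variance $0.75\sigma^2$. By (5), all eight messages are recovered at noise variance $\sigma^2$ with probability at least $1-32\epsilon$.

### B. Two Channels

By relabelling and a change of sign, we may assume $\sigma_1\le\sigma_2$ and $0\le\rho<1$. Then $s_{\rm NR}=\max\{\sigma_1^2,(1-\rho^2)\sigma_2^2\}$.

**Theorem IV.2.** *For two channels:*

1. *$s^*=s_{\rm NR}$ if and only if $\sigma_1^2/\sigma_2^2\le\max\{\rho^2,1-\rho^2\}$.*

2. *If $\sigma_1\ge\rho\sigma_2$ and $\sigma_1^2+\sigma_2^2\le3\rho\sigma_1\sigma_2$, then*
$$
s^*=\frac{(1-\rho^2)\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2}.
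$$

3. *If $\sigma_1=\sigma_2=\sigma$ and $\rho\le2/3$, then*
$$
\max\Big\{\sqrt{1-\rho^2},\ \frac{1+\rho}2\Big\}\le\frac{s^*}{\sigma^2}\le\frac{2(1-\rho^2)}{1+\sqrt{1-2\rho^2}},
$$
*and these bounds differ by less than 0.2 dB.*

*Parts 1 and 2 determine $s^*$ for all variances when $\rho\ge1/\sqrt2$, and for equal variances when $\rho\ge2/3$.*

*Proof.* Part 1 is Theorem III.4 with $d_1=\sigma_1^2$, $d_2=(1-\rho^2)\sigma_2^2$ and $G_{21}=\rho\sigma_2/\sigma_1$.

For part 2, the weights in (10), multiplied by $\det\Sigma$, are

$$
c_{12}=\rho\sigma_1\sigma_2,\qquad c_{01}=\sigma_2^2-\rho\sigma_1\sigma_2,\qquad c_{02}=\sigma_1^2-\rho\sigma_1\sigma_2 .
$$

The hypotheses say that these are nonnegative and that $c_{12}\ge c_{01}+c_{02}$. So Theorem IV.1 gives the formula.

If $\rho\ge1/\sqrt2$ and the condition of part 1 fails, then $t=\sigma_1/\sigma_2$ lies in $(\rho,1]$. Hence $t+1/t\le\rho+1/\rho\le3\rho$, and part 2 applies. For equal variances, the condition of part 2 is $\rho\ge2/3$.

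The lower bounds of part 3 are (7) with $T=\{1,2\}$ and $v=(1,1)^T$. For the upper bound, let $a=2/(1+\sqrt{1-2\rho^2})$ and $b=\rho a$, so that $a=1+b^2/2$. Then

$$
\tfrac12\big[x_1^2+(x_2-bx_1)^2\big]+\tfrac12\big[x_2^2+(x_1-bx_2)^2\big]=a\sigma^2(1-\rho^2)\,x^TKx,
$$

and (6) applies.

As $\rho$ increases from $0$ to $2/3$, $b$ increases from $0$ to $1$. The ratios of the upper bound to the two lower bounds are $\sqrt{1+b^4/4}$, which increases, and $1+(1-b)^2$, which decreases. They meet at $\rho=3/5$, at the value $1.6/(1+\sqrt{0.28})<1.047<10^{0.02}$. ∎

### C. Common and Private Noise

Let each channel see a common noise of variance $w\ge0$ plus an independent private noise of variance $p>0$. Then $s_{\rm NR}=w+p$. With many channels, joint decoding replaces this sum by a maximum.

**Theorem IV.3.** *Let $\Sigma=w\mathbf 1\mathbf 1^T+pI$ with $m\ge2$, and let $\beta_m=1+\frac1{m-1}\sum_{j=1}^{m-1}\frac1j$. Then*

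$$
\max\{w+p/m,\ p\}\le s^*\le\max\{w,\ \beta_mp\}+p/m .
$$

*In particular, $s^*=w+p/m$ when $w\ge\beta_mp$. For all fixed $w$ and $p$, $s^*\to\max\{w,p\}$ as $m\to\infty$.*

*Proof.* Let $\Pi=\mathbf 1\mathbf 1^T/m$, so that $K=\Pi/(p+mw)+(I-\Pi)/p$. The lower bounds are (7) with $v=\mathbf 1$ and with $T$ the set of all channels, since $\det\Sigma\ge p^m$.

For each order, let $A$ subtract from every coordinate after the first the mean of the earlier ones. The row in position $j\ge2$ is orthogonal to $\mathbf 1$ and has squared norm $1+1/(j-1)$. Averaged over all orders, its outer product is permutation invariant and annihilates $\mathbf 1$. It therefore equals that squared norm times $(I-\Pi)/(m-1)$.

The lead row averages to $I/m$. Hence the average of $A^TA$ is $I/m+\beta_m(I-\Pi)$. This is dominated by $sK$ when $s\ge w+p/m$ and $s\ge\beta_mp+p/m$. Now apply (6). ∎

### D. Stationary Noise

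Let $\Sigma_m$ be the covariance of $m$ consecutive terms of a stationary Gaussian sequence with autocovariance $r_l$. Let $\nu_k$ be the error variance in predicting one term from the $k$ terms before it. By the Szegő–Kolmogorov formula [14], $\nu_k$ decreases to

$$
\nu_\infty=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log S(\omega)\,d\omega\Big),
$$

where $S$ is the density of the absolutely continuous part of the spectrum. Noise Recycling has $s_{\rm NR}=r_0$ for every $m$.

**Theorem IV.4.** *Suppose every $\Sigma_m$ is nonsingular and the spectral measure has no atoms, that is, the sequence is ergodic. Then*

$$
\lim_{m\to\infty}s^*(\Sigma_m^{-1})=\nu_\infty .
$$

*Proof.* Since $\det\Sigma_m=\nu_0\cdots\nu_{m-1}$, (7) gives $s^*\ge\nu_\infty$.

Fix $k\ge1$, let $m\ge k$, and choose $L=\lfloor m/k\rfloor$ disjoint windows of $k$ consecutive channels. For window $t$, order the channels as follows: the window from left to right, then the channels on its right moving outward, then those on its left moving outward. Let $A_t$ be the matrix in (2) for this order.

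Each channel outside the window comes after its $k$ nearest neighbours on one side. As the covariance is symmetric under reversal, such a channel has $d_j\le\nu_k$. By (2), the rows of these channels contribute at most $\nu_k\,x^TKx$ to $\|A_tx\|^2$.

The remaining rows are supported in the window. By stationarity they form a $k\times k$ matrix that depends on neither $t$ nor $m$. Let $C_k$ be its squared operator norm. The windows are disjoint and $I\preceq\|\Sigma_m\|K$, so

$$
\frac1L\sum_tA_t^TA_t\preceq\nu_kK+\frac{C_k}LI\preceq\Big(\nu_k+\frac{C_k\|\Sigma_m\|}L\Big)K .
$$

By (6), $s^*\le\nu_k+C_k\|\Sigma_m\|/L$.

Wiener's lemma [15] states that $\sum_{|l|<m}r_l^2=o(m)$ when the spectral measure has no atoms. By Cauchy–Schwarz, $\|\Sigma_m\|\le\sum_{|l|<m}|r_l|=o(m)$. Let $m\to\infty$ and then $k\to\infty$. ∎

A constant of this form also governs the information rates in [7], where the cost of the first few symbols is averaged away. Here all $m$ messages are recovered, and no code is given a lower rate.

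For Gauss-Markov noise the limit is $\sigma^2(1-\rho^2)$, the variance that [1] attains on every channel but the lead. If the spectrum vanishes on an interval, the limit is zero. Ergodicity cannot be dropped: the noise of Theorem IV.3 has $\nu_\infty=p$, while its limit is $\max\{w,p\}$.

## V. Conclusion and Discussion

A guarantee for arbitrary codes does not require a lead channel. Joint decoding attains the guarantee of any mixture of recycling orders. This strictly improves on the best single order unless condition (8) holds. For stationary ergodic Gaussian noise, it removes the whole cost of leading as the number of channels grows.

Two questions remain. First, we have no formula for $s^*$ at every covariance. The smallest open case is two equal channels with $0<|\rho|<2/3$, where we do not know whether either bound of Theorem IV.2 is tight. Second, Noise Recycling needs only the single-channel decoders, whereas our results use joint ML decoding. It would be useful to know which code families allow the additional gain to be obtained efficiently.

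## Appendix A: Achievability Proof

We show that if (4) holds at a variance $t>0$ for all inputs, then (5) holds for every $s>t$ with $\delta=1-t/s$. In particular, $s^*\le t$.

We use the following case of Borell's reverse hypercontractive inequality [16], in the manner of [12]. For measurable $\Omega\subseteq\mathbb R^n$, $0<\delta<1$, and independent standard Gaussians $N,N'$,

$$
\mathbb E\log\Pr\big(\sqrt{1-\delta}\,N+\sqrt\delta\,N'\in\Omega\ \big|\ N\big)\ge\frac1\delta\log\Pr(N\in\Omega). \tag{11}
$$

This is $\|T_{\sqrt{1-\delta}}f\|_0\ge\|f\|_\delta$ for the Ornstein–Uhlenbeck operator, with $f=1_\Omega$.

Let $\Omega_i(u)$ be the ML decision regions of code $i$, and let

$$
a_i(u)=\Pr\big(x_i(u)+\sqrt s\,N\in\Omega_i(u)\big).
$$

With $P_i$ the uniform law on messages, define

$$
z_i=\sum_uP_i(u)a_i(u)^{1/\delta},\qquad\tilde P_i(u)=P_i(u)a_i(u)^{1/\delta}/z_i .
$$

By Jensen's inequality, $z_i\ge(1-B_i(s))^{1/\delta}>0$. Write $P=\prod_iP_i$ and $\tilde P=\prod_i\tilde P_i$. Entropies and expectations below are taken with $U\sim\tilde P$ and $X_i=x_i(U_i)$.

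For each $y$, the numbers $q_i(u\mid y)=\Pr(y+\sqrt{s-t}\,N'\in\Omega_i(u))$ form a distribution on messages. So (11) gives

$$
\begin{aligned}
H(U_i\mid X_i+\sqrt t\,N)&\le-\mathbb E\log q_i(U_i\mid X_i+\sqrt t\,N)\\
&\le-\frac1\delta\,\mathbb E\log a_i(U_i)=-D(\tilde P_i\|P_i)-\log z_i .
\end{aligned}
$$

The $X_i$ are independent, so (4) applies at variance $t$. Adding $H(U\mid X)=\sum_iH(U_i\mid X_i)$ to both of its sides yields

$$
H(U\mid Y)\le-D(\tilde P\|P)-\sum_i\log z_i .
$$

Consider the decoder that samples from the posterior $\tilde P(\cdot\mid Y)$. When the messages actually have law $P$, its success probability is at least

$$
\mathbb E\Big[\frac{P(U)}{\tilde P(U)}\,\tilde P(U\mid Y)\Big]\ge\exp\big(-D(\tilde P\|P)-H(U\mid Y)\big)\ge\prod_iz_i ,
$$

again by Jensen's inequality. The ML decoder does at least as well, which proves the first inequality of (5). The second follows from Bernoulli's inequality. ∎

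## Appendix B: Lower Bound Proof

*Construction of the codes.* Suppose independent $X_i\in\mathbb R^\ell$ with finite second moments satisfy

$$
\sum_iI(X_i;X_i+\sqrt s\,N)>I(X;X+Z). \tag{12}
$$

Let $R_i=\theta\,I(X_i;X_i+\sqrt s\,N)$, where $\theta<1$ and $R$ are chosen so that $I(X;X+Z)<R<\sum_iR_i$. For channel $i$, draw $M_i=\lceil e^{rR_i}\rceil$ independent codewords, each made of $r$ independent copies of $X_i$. By the channel coding theorem [2], the expected value of $B_i(s)$ tends to zero as $r\to\infty$.

Let $\varphi$ be the density of the whole noise block, let $f$ be the $r$-fold product of the density of $X+Z$, and let $\imath(x,y)=\log(\varphi(y-x)/f(y))$. For fixed codebooks, with joint decision regions $\Omega(u)$ and $M=\prod_iM_i$,

$$
1-B(K)=\frac1M\sum_u\int_{\Omega(u)}\varphi(y-x(u))\,dy\le\Pr\big(\imath(x(U),Y)>rR\big)+\frac{e^{rR}}M .
$$

The last term tends to zero. Over the random codebooks, $\imath(x(U),Y)$ is a sum of $r$ i.i.d. terms with mean $I(X;X+Z)<R$. So the expectation of the first term also tends to zero.

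Hence some sequence of codebooks has $\sum_iB_i(s)+1-B(K)\to0$. Thus (12) implies that $s$ is not sufficient, and $s\le s^*$. If the $X_i$ are finitely valued, these codes have bounded power.

*Completion of Lemma III.1.* For finitely valued independent inputs, (12) is the negation of (4). So (4) holds for all inputs when $s>s^*$. By Appendix A, it fails for some input when $s<s^*$, and the construction above then supplies the required codes.

Take $X_1=\pm1$ and all other inputs zero. The left side of (4) is positive, and the right side vanishes as $s\to0$. Hence $s^*>0$. By continuity in $s$, (4) holds at $s=s^*$. Appendix A with $t=s^*$ then gives (5). ∎

*Proof of Theorem III.3.* Let $v$ be admissible, and let $X_i=\pm\alpha v_i$ with independent uniform signs. The binary entropy satisfies $\min\{p,1-p\}\le h(p)\le2\sqrt{p(1-p)}$. The upper estimate bounds each single-channel entropy by a Bhattacharyya coefficient. Since each $v_i$ is zero or has magnitude at least one,

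$$
\sum_iH(X_i\mid X_i+\sqrt s\,N)\le m\,e^{-\alpha^2/(2s)}.
$$

Now tell the joint receiver whether $X\in\{\alpha v,-\alpha v\}$. This event has probability at least $2^{1-m}$, and on it the receiver faces a binary test. With $Q$ the Gaussian tail function, the lower estimate gives

$$
H(X\mid X+Z)\ge2^{1-m}Q\big(\alpha\sqrt{v^TKv}\big)=e^{-(1+o(1))\alpha^2v^TKv/2}.
$$

If $s<1/(v^TKv)$, then (4) fails for large $\alpha$. This proves the first bound.

For the second, let $X_i\sim\mathcal N(0,P)$ for $i\in T$ and $X_i=0$ otherwise. The left side of (12) minus the right side is

$$
\frac{|T|}2\log\Big(1+\frac Ps\Big)-\frac12\log\det(I+PK_T).
$$

As $P\to\infty$, this tends to $-\frac12\log(s^{|T|}\det K_T)$, which is positive whenever $s<(\det K_T)^{-1/|T|}$. ∎
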